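# MINIMAX TESTING OF GENERALIZED LINEAR MODELS WITH MISSING COVARIATES AND UNKNOWN SELECTION PROBABILITIES

Claude

*Autonomous unpublished manuscript*

Wang, Wang, Gutierrez and Carroll showed that estimating smooth selection probabilities leaves the asymptotic variance of an inverse-weighted smoother unchanged. We determine the cost of unknown selection probabilities in testing whether a covariate affects the mean, or whether a generalized linear model for the mean fits. The covariate has dimension $d$ and is missing at random given $q$ continuous variables, one of which is the response. The regression function, the selection probability and the conditional density of the covariate have known Hölder smoothness $s>0$, $\alpha>0$ and $\beta\ge0$. We assume bounded supports, positivity, and smoothness $\max(\alpha,\beta)$ for the complete-case density of the $q$ variables. We find the minimax $L_2$ separation rate, up to constants if $\alpha\ne q/4$ and up to a logarithm if $\alpha=q/4$. It has four regimes and does not depend on the nuisance smoothness through $\alpha+\beta$ alone. In the interior of the region where the known-weights rate survives, a feasible statistic is first-order equivalent to the known-weights statistic. For $\beta\le\alpha$, the same rates govern tests of equality of two counterfactual densities.

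*AMS subject classifications.* Primary 62G10; secondary 62G20, 62D10.

*Key words and phrases.* Higher-order bias correction, inverse selection weights, lack of fit, minimax separation rate, missing at random.

**1. Introduction.** We ask how small a departure from a regression model can be detected when the covariate is missing for some subjects. The chance of observing it is an unknown function of the response and of other recorded variables.

Wang, Wang, Gutierrez and Carroll (1998) combined local linear smoothing with the weights of Horvitz and Thompson (1952) for such data. They proved that estimating the weights adds a bias but leaves the first-order variance unchanged. In a study of bladder cancer, they then used the fitted curve to discuss whether smoking affects risk and whether a linear logit describes the effect. These are testing questions, and a theory of estimation does not settle them. With known weights, a test can detect departures of smaller order than the error of the best smoother. A bias that is harmless for smoothing can therefore invalidate a test.

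For complete data, quadratic lack-of-fit statistics were developed by Härdle and Mammen (1993) and Zheng (1996), and the optimal separation rate is $n^{-2s/(4s+d)}$ [Guerre and Lavergne (2002); Ingster and Suslina (2003)]. With missing covariates, Guo and Xu (2012) proposed weighted tests and Efromovich (2011) studied minimax estimation. Some restriction on the nuisance functions is unavoidable [Robins and Ritov (1997)].

The closest work on the cost of rough nuisance functions concerns estimation. Robins, Li, Tchetgen and van der Vaart (2008) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) treated a single mean. Kennedy, Balakrishnan, Robins and Wasserman (2024) and Liu and Neykov (2026) treated conditional treatment effects. In their main results the two nuisance smoothness indices enter through their sum, given enough knowledge of the design density. We know of no earlier determination of the testing rate in our problem.

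It is natural to guess that the best test inserts a higher-order bias correction into a quadratic statistic. One can sometimes do polynomially better. The reason is visible in the bias term of Wang et al. (1998): the bias at every covariate value comes from one function, the error in the weights, passed through a conditional expectation operator. This operator has few large singular values. Its leading directions can be learned from pairs of complete cases whose always-observed variables nearly coincide, and the noisy correction is needed only in those directions.

Under the conditions of Section 2, our conclusions are as follows.

1. The minimax separation rate is given by (4) below, apart from a possible logarithm at $\alpha=q/4$.
2. For $\alpha\neq q/4$, the known-weights rate is attainable if and only if
$$\frac{\alpha+\beta}{q}\ge\frac{2s}{4s+d},\qquad\text{or}\qquad \frac{\alpha+\beta}{q}\ge\frac{s}{2s+d}\ \text{ and }\ \alpha>\frac q4. \tag{1}$$
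3. When (1) holds with strict inequalities, the known-weights statistic itself can be reproduced to first order.

Section 2 defines the models, and Section 3 gives the main theorem and the test. Examples follow in Section 4. Section 5 treats first-order equivalence, and Section 6 treats counterfactual densities. The Appendix contains the proofs.

**2. The models.**

2.1. *Full data models.* Let $(X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(X,Z)\in[0,1]^d\times[0,1]^q$. The response $Y$ is the first coordinate of $Z$, and any other coordinates are auxiliary variables. Write $\mu(x)=E(Y|X=x)$, and let $f_X$, $f_Z$ and $f(x|z)$ be the marginal and conditional densities. The null hypothesis is
$$\mu\in\mathcal M=\{\mu_\tau:\tau\in\mathcal T\},\qquad \mu_\tau(x)=h(\tau_0+\tau_1^tx).$$
The inverse link $h$ is infinitely differentiable with $h'>0$. The set $\mathcal T\subset R^{d+1}$ is compact, and $\mathcal M$ contains the constant $1/2$. Requiring $\tau_1=0$ throughout $\mathcal T$ gives the hypothesis of no effect.

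For $t>0$, let $\mathcal H^t(L)$ be the usual Hölder ball: the derivatives of order less than $t$ are bounded by $L$, and those of order $\lceil t\rceil-1$ are Hölder with exponent $t+1-\lceil t\rceil$ and constant $L$. Let $\mathcal H^0(L)$ contain all measurable functions bounded by $L$. Fix $L\ge3$ and assume:

(A1) $\mu\in\mathcal H^s(L)$ and $f_X\ge1/L$.

(A2) For every $x$, the function $z\mapsto f(x|z)$ belongs to $\mathcal H^\beta(L)$.

When $\beta=0$, (A2) asks only for a bounded conditional density, as in Wang et al. (1998).

2.2. *Missing data models.* We observe $(Z_i,\delta_i,\delta_iX_i)$, where $\mathrm{pr}(\delta=1|X,Z)=\pi(Z)$. Put $w=1/\pi$, $g=\pi f_Z$ and $\gamma=\max(\alpha,\beta)$. Assume:

(B1) $\pi\in\mathcal H^\alpha(L)$ and $\pi\ge1/L$.

(B2) $g\in\mathcal H^\gamma(L)$ and $g\ge1/L$.

If $\beta\le\alpha$, the smoothness in (B2) says only that $f_Z$ is as smooth as $\pi$. Let $\mathcal P$ be the class of distributions satisfying the four conditions. With $\|\cdot\|$ the $L_2$ norm, define
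$$R_n(\varepsilon)=\inf_\Phi\Big[\sup_{P\in\mathcal P:\ \mu\in\mathcal M}E\Phi+\sup_{P\in\mathcal P:\ \inf_\tau\|\mu-\mu_\tau\|\ge\varepsilon}E(1-\Phi)\Big],$$
where the infimum is over all randomized tests. Throughout,
$$A=d/s,\qquad B=q/(\alpha+\beta),\qquad(\bar\alpha,\bar\beta,\bar\gamma)=(\alpha,\beta,\gamma)/q.$$
The letters $c,C$ denote positive constants not depending on $n$ or $P$, and $|\cdot|$ is the Euclidean norm.

**3. Methodology.**

3.1. *The weighted test.* Partition $[0,1]^d$ into congruent cubes. Let $\varphi=(\varphi_1,\dots,\varphi_M)^t$ be an orthonormal basis of the piecewise polynomials of degree less than $s$, each element being supported in one cube. For a candidate $\mu_0\in\mathcal M$, put
$$\chi=\{Y-\mu_0(X)\}\varphi(X),\qquad\theta=E\chi=\int\varphi(\mu-\mu_0)f_X .$$
Then
$$L^{-1}\|\mu-\mu_0\|-CM^{-1/A}\le|\theta|\le L\|\mu-\mu_0\|. \tag{2}$$
The upper bound is Bessel's inequality. For the lower bound, take the inner product of $\theta$ with the coefficient vector of $\mu-\mu_0$.

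If $\pi$ is known, set $\xi_i=\delta_iw(Z_i)\chi_i$ and
$$T_\pi=\frac1{n(n-1)}\sum_{i\ne j}\xi_i^t\xi_j. \tag{3}$$
This has mean $|\theta|^2$ and variance at most $C(|\theta|^2/n+M/n^2)$. Balancing $M^{1/4}n^{-1/2}$ against $M^{-1/A}$ gives the known-weights rate $n^{-2s/(4s+d)}$.

3.2. *Main theorem.* Define
$$\kappa_0=4+A,\qquad\kappa_1=2+B,\qquad\kappa_2=2+\frac A2+B,\qquad\kappa_3=4+A+\frac{q-4\alpha}{\alpha+\beta},$$
$$\kappa=\max\{\kappa_0,\ \kappa_1,\ \min(\kappa_2,\kappa_3)\},\qquad\varepsilon_n=n^{-2/\kappa}. \tag{4}$$

THEOREM 1. *Let $s,\alpha>0$ and $\beta\ge0$, and let $\mathcal P$ be defined by* (A1), (A2), (B1) *and* (B2). *For every $\zeta\in(0,1)$ there are $c,C>0$ such that the following hold for all large $n$.*

(a) $R_n(c\varepsilon_n)\ge1-\zeta$. *This remains true if it is known that $g\equiv1/2$.*

(b) *If $\alpha\ne q/4$, then $R_n(C\varepsilon_n)\le\zeta$. If $\alpha=q/4$, then $R_n(C\varepsilon_n\log n)\le\zeta$.*

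For $\alpha\neq q/4$, criterion (1) is exactly the statement $\kappa=\kappa_0$. The index $\kappa_1$ gives the rate of Robins et al. (2009) for a single mean. The index $\kappa_2$ is the cost of correcting the bias in all $M$ directions, and $\kappa_3$ is the cost of first learning which directions need correction. The lower bound shows that no test improves on the better of these two strategies.

3.3. *Construction of the test.* We use a fixed number of disjoint subsamples whose sizes are independent Poisson variables with mean $m$. Here $m$ is a small multiple of $n$, so that the data suffice with probability tending to one. Different factors in a product are estimated from different subsamples, as in Newey and Robins (2018).

Resolutions $k$ are powers of $2^q$, and are rounded up when necessary. Let $\Pi_k$ be the $L_2$ projection onto piecewise polynomials of degree less than $\gamma$ on the partition of $[0,1]^q$ into $k$ dyadic cubes. Put $\Delta_1=\Pi_1$ and $\Delta_k=\Pi_k-\Pi_{k/2^q}$. The same symbols denote the kernels of these projections, which are bounded by $Ck$. With $p(z)=g(z)E(\chi|Z=z)$,
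$$\theta=\int pw=\sum_k\theta_k,\qquad\theta_k=\int P_kw,\qquad P_k=\Delta_kp .$$
Write $a_k=k^{-\bar\alpha}$ and $\rho_k=k^{-\bar\beta}$. Since $\int|\varphi_j|\le CM^{-1/2}$, each coordinate of $p$ lies in $\mathcal H^\beta(CM^{-1/2})$. Polynomial approximation therefore gives
$$\|\Delta_kw\|\le Ca_k,\qquad\|P_{kj}\|^2\le C_0\rho_k^2/M,\qquad|\theta_k|\le Ck^{-1/B}. \tag{5}$$

THE WEIGHTS. Lemma 1 in the Appendix constructs a random signed measure $\widehat W_K$ that estimates $w(z)\,dz$. Its bias is of order $K^{-\bar\alpha-\bar\gamma}$, and its variance in each unit direction is of order at most $K/m^2$. From a further subsample, put
$$\widehat P_k(z)=m^{-1}\sum_i\delta_i\chi_i\Delta_k(z,Z_i),\qquad\widehat\theta_k=\int\widehat P_k\,d\widehat W_K,\qquad\sigma_k^2=kK/m^3 .$$

THE FILTER. Take two more Poisson subsamples, of mean size $m_1\le k$. Among the $k/2^q$ dyadic cubes $J$, retain those containing exactly one complete case from each subsample. Denote the two cases by $(\chi_J,Z_J)$ and $(\chi'_J,Z'_J)$, and define
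$$\widetilde G=m_1^{-2}\sum_{J\ \mathrm{retained}}\chi_J\,\Delta_k(Z_J,Z'_J)\,\chi_J'^{\,t},\qquad\nu_k=(Mk)^{1/2}/m_1,$$
$$V=\{v\in R^M:\ |v|\le1,\ \max_j|v_j|\le(M\nu_k)^{-1/2}\}.$$
Let $\bar G$ minimize $\sup_{v,v'\in V}|v^t(\bar G-\widetilde G)v'|$ among positive semidefinite matrices with diagonal entries at most $C_0\rho_k^2/M$. The filter $H_k$ is the projection onto the eigenvectors of $\bar G$ with eigenvalues exceeding $t_k=(\sigma_k^2\rho_k/a_k^2)^{2/3}$.

Estimating the short side of a very sparsely observed matrix from such coincidences is an idea from bipartite clustering and tensor completion [Florescu and Perkins (2016); Montanari and Sun (2018)]. Restricting to vectors with small entries adapts the light-pairs argument of Friedman, Kahn and Szemerédi (1989); see also Guédon and Vershynin (2016). The restriction is what keeps logarithms out of the rate.

CHOICE OF RESOLUTIONS. Let $b=\min(1,\beta/\alpha)$ and let $\eta>0$ be small. Take $m_1=m$ and
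$$M\asymp\varepsilon_n^{-A},\qquad k_*\asymp\varepsilon_n^{-B},\qquad K=K(k)=\max\{m,\ n^\eta k_*^{1/2}(k_*/k)^{b/2}\}. \tag{6}$$
Use the filter when $\kappa<\kappa_2$ and $k>m$, and otherwise put $H_k=I$. Set
$$\widehat\theta=\sum_{k\le k_*}H_k\widehat\theta_k. \tag{7}$$
The test rejects when $\widehat\theta^{\,t}\widehat\theta'$ is large, where $\widehat\theta'$ is a second copy computed from fresh subsamples. The function $\mu_0$ is a preliminary fit from separate data, described in the Appendix.

The role of $q/4$ can now be seen. The part of $\theta_k$ that cannot be located from $\widetilde G$ has size at most of order
$$a_k\nu_k^{1/2}\asymp k^{1/4-\alpha/q}M^{1/4}n^{-1/2}.$$
For $\alpha>q/4$ this is below the noise of the known-weights test at every resolution.

**4. Examples.** Take $d=q=1$, $s=2$ and $\beta=0$, the dimensions and smoothness natural for local linear regression. Then $\kappa=\max(9/2,\,2+1/\alpha)$, and the known-weights rate $n^{-4/9}$ is attainable exactly when $\alpha\ge2/5$. Our bound for the unfiltered statistic would require $\alpha\ge4/9$.

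With auxiliary variables, all four regimes occur at ordinary levels of smoothness. In the table $s=2$, and the index determining the rate is in bold.

| $(d,q)$ | $(\alpha,\beta)$ | $\kappa_0$ | $\kappa_1$ | $\kappa_2$ | $\kappa_3$ | $\pi$ known | $\pi$ unknown |
|---|---|---|---|---|---|---|---|
| (4, 7) | (2, 0) | **6** | 5.5 | 6.5 | 5.5 | $n^{-1/3}$ | $n^{-1/3}$ |
| (4, 7) | (1, 1) | 6 | 5.5 | **6.5** | 7.5 | $n^{-1/3}$ | $n^{-4/13}$ |
| (2, 10) | (2, 0) | 5 | **7** | 7.5 | 6 | $n^{-2/5}$ | $n^{-2/7}$ |
| (6, 10) | (2, 0) | 7 | 7 | 8.5 | **8** | $n^{-2/7}$ | $n^{-1/4}$ |

The first two rows have the same value of $\alpha+\beta$ and different rates. By Theorem 1(a), the loss in the second row is not caused by having to estimate $g$.

**5. First-order equivalence with known weights.** Theorem 1 compares rates. In the interior of the region (1), the constant can be matched as well.

THEOREM 2. *Assume* (A1), (A2), (B1) *and* (B2), *and suppose that one of the two alternatives in* (1) *holds with strict inequalities. Let $\varepsilon_n=n^{-2s/(4s+d)}$ and $M\asymp\varepsilon_n^{-A}$. For a given $\mu_0\in\mathcal M$, there is a statistic $\widehat T$, not using $\pi$, such that*
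$$\widehat T-T_\pi=o_p\big(\varepsilon_n^2+\varepsilon_n\|\mu-\mu_0\|\big),$$
*uniformly in $P\in\mathcal P$ and $\mu_0\in\mathcal M$.*

The conditional density of $Y$ given $X$ is bounded, so $\mathrm{var}(Y|X)\ge c$. Hence the standard deviation of $T_\pi$ under $\mu=\mu_0$ is of exact order $\varepsilon_n^2$. Under this hypothesis, and under alternatives at distance $O(\varepsilon_n)$, any limit law of $T_\pi/\varepsilon_n^2$ is also that of $\widehat T/\varepsilon_n^2$. This is the testing counterpart of Theorem 1 of Wang et al. (1998). When $\kappa>\kappa_0$, Theorem 1(a) shows that no test has nontrivial worst-case power at the known-weights separation.

**6. Generalizations.** The bound that we prove for (7) holds for $\chi=\Psi(X,Z)\varphi(X)$, where $\Psi$ is any known estimating function with $\Psi(x,\cdot)\in\mathcal H^\beta(C)$ for all $x$. We give one application in which the lower bound also carries over.

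Let $\delta$ be a treatment, $Z$ a vector of confounders and $X$ an outcome, now observed in both arms with conditional densities $f_1(x|z)$ and $f_0(x|z)$. Under unconfoundedness, the two counterfactual densities differ by
$$D(x)=\int\{f_1(x|z)-f_0(x|z)\}f_Z(z)\,dz.$$
Kennedy, Balakrishnan and Wasserman (2023) estimated distances between these densities, and pointed out that their first-order inference degenerates at $D=0$.

THEOREM 3. *Let $s,\alpha>0$ and $0\le\beta\le\alpha$. Suppose that $D\in\mathcal H^s(L)$, that $f_0$ and $f_1$ satisfy* (A2), *and that* (B1) *and* (B2) *hold for both $\pi$ and $1-\pi$. Then the bounds in Theorem* 1(a) *and* (b) *hold for testing $D=0$ against $\|D\|\ge\varepsilon$.*

Our tests use the smoothness indices and $L$, and we make no claim about the cost of computing $\bar G$. Adaptation, the exact logarithmic factor at $\alpha=q/4$, and the rates for rougher $g$ are not treated here.

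## APPENDIX: TECHNICAL PROOFS

**A. Proof of Theorem 1.** Write $\varepsilon=\varepsilon_n$, and let $\chi=\Psi\varphi$ as in Section 6. Besides (5), the properties of $\chi$ that we use are
$$E\{(v^t\chi)^2|Z\}\le C|v|^2,\qquad|v^t\chi|\le CM^{1/2}\max_j|v_j|. \tag{8}$$
We also record the identity
$$\kappa_3-\kappa_2=A/2+2(\beta-\alpha)/(\alpha+\beta). \tag{9}$$

For a random vector $\xi$, define $\mathcal N(\xi)=\|E\xi\xi^t\|_F^{1/2}$, where $\|\cdot\|_F$ is the Frobenius norm. This is the Schatten 4-norm of the map $v\mapsto v^t\xi$ from $R^M$ into $L_2(P)$, so it satisfies the triangle inequality. Also $\mathcal N(\xi)^2\le E|\xi|^2$, and for independent $\xi,\xi'$,
$$E(\xi^t\xi')^2=\mathrm{tr}\{E(\xi\xi^t)E(\xi'\xi'^t)\}\le\mathcal N(\xi)^2\mathcal N(\xi')^2. \tag{10}$$

We state four lemmas now and prove them after the theorem.

LEMMA 1. *Fix $\eta>0$ and let $m\le K\le m^{2-\eta}$. For large $m$, a fixed number of subsamples yields a random signed measure $\widehat W_K$ whose mean has a density $\bar w$, and such that for all bounded $u$,*
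$$\|\bar w-w\|_\infty\le CK^{-\bar\alpha-\bar\gamma},\qquad\mathrm{var}\int u\,d\widehat W_K\le CKm^{-2}\|u\|^2 .$$

LEMMA 2. *Let $K$ be as in Lemma* 1, *let $k\le m^2$, and let $H$ be a fixed orthogonal projection of rank $r$. Then*
$$\mathcal N(H\widehat\theta_k-\theta_k)\le|(I-H)\theta_k|+Cr^{1/4}(a_km^{-1/2}+\sigma_k)+C\rho_k(K^{-\bar\alpha-\bar\gamma}+K^{1/2}/m).$$

LEMMA 3. *If $m_1\le k$, then with probability at least $1-e^{-M}$ the filter satisfies*
$$|(I-H_k)\theta_k|+\sigma_k(\mathrm{rank}\,H_k)^{1/4}\le C\{a_k\nu_k^{1/2}+(a_k\rho_k\sigma_k^2)^{1/3}\}.$$

LEMMA 4. *Let $F_1,F_2$ be measures of mass at most one. Let $u,v,v'$ be bounded by $1/2$, with $\int u\,dF_1=\int v\,dF_2=\int v'\,dF_2=0$. Draw a uniform sign $\lambda$, and then independent Poisson processes with intensities $(1+\lambda u)F_1$ and $(1+\lambda v)F_2$. Let $Q_{u,v}$ be the joint law of the two processes. With $y=\int vv'\,dF_2$,*
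$$\int\frac{dQ_{u,v}\,dQ_{u,v'}}{dQ_{u,0}}\le\exp\Big(\frac{y^2}2+C|y|\int u^2\,dF_1\Big).$$

PROOF OF PART (b). We first show that, conditionally on filters in an event of probability tending to one,
$$\mathcal N(\widehat\theta-\theta)\le C\varepsilon, \tag{11}$$
with an extra factor $\log n$ if $\alpha=q/4$. The event is that the bound of Lemma 3 holds at each of the $O(\log n)$ filtered resolutions. Note that $M$ and $k_*$ grow as positive powers of $n$.

Since $\kappa\ge\kappa_0$ and $\kappa\ge\kappa_1$,
$$M^{1/4}n^{-1/2}\le C\varepsilon,\qquad k_*^{1/2}/n\le C\varepsilon. \tag{12}$$
For small $\eta$ it follows that $K(k_*)=m$ and that every $K(k)$ is allowed in Lemma 1. Because $b\le1$, the ratio $\sigma_k^2/k^{1/2}$ is nondecreasing in $k$. A sum of the $\sigma_k$ is therefore bounded by a constant times its last term.

If $\kappa\ge\kappa_2$, we have in addition
$$M^{1/4}k_*^{1/2}/n\le C\varepsilon. \tag{13}$$
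If $\kappa<\kappa_2$, then $\kappa\ge\kappa_3$. In this case $b<1$ by (9), and $B>2$ because $\kappa_2>\kappa_0$. From $\kappa\ge\max(\kappa_0,\kappa_3)$ we obtain
$$M^{1/4}n^{-1/2}k_*^{(1/4-\bar\alpha)_+}\le C\varepsilon. \tag{14}$$

*Terms common to both cases.* By (5), the resolutions above $k_*$ contribute at most $C\varepsilon$. The choice (6) gives
$$\rho_kK(k)^{-\bar\alpha-\bar\gamma}\le n^{-2\eta\bar\alpha}k_*^{-1/B}.$$
For $\beta\le\alpha$ this follows by substitution. For $\beta>\alpha$, use $\bar\alpha+\bar\gamma=1/B\le2\bar\beta$. These terms sum to $o(\varepsilon)$. Next,
$$\sum_k\rho_kK(k)^{1/2}/m\le C(\log n)\big(n^{-1/2}+n^{\eta/2-1}k_*^{(1+b)/4}\big)=o(\varepsilon)$$
for small $\eta$. Here we used (12), together with either (13) or $b<1$. Finally, $\sum_kM^{1/4}a_km^{-1/2}\le C\varepsilon$ by (12).

By Lemma 2, it remains to bound
$$\sum_{k\le k_*}\big\{|(I-H_k)\theta_k|+\sigma_k(\mathrm{rank}\,H_k)^{1/4}\big\}. \tag{15}$$

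*The case $\kappa\ge\kappa_2$.* The sum (15) is at most $CM^{1/4}k_*^{1/2}/m$, and (13) applies.

*The case $\kappa<\kappa_2$.* The unfiltered resolutions $k\le m$ contribute at most $CM^{1/4}m^{-1/2}\{K(m)/m\}^{1/2}$. By (12), $m\ge ck_*^{1/2+1/B}$, so
$$K(m)/m\le\max\{1,\ Cn^\eta k_*^{b/4-1/B}\}\le Ck_*^{2(1/4-\bar\alpha)_+}.$$
The last step holds for small $\eta$ because $b/4-1/B<1/4-\bar\alpha$. By (14), these resolutions contribute at most $C\varepsilon$.

For the filtered resolutions we use Lemma 3. Since $B>2$, the quantities $a_k\rho_k\sigma_k^2=k^{-1/B}\sigma_k^2$ increase geometrically. Their cube roots sum to at most $C(\varepsilon k_*/m^2)^{1/3}\le C\varepsilon$. Also
$$\sum_{m<k\le k_*}a_k\nu_k^{1/2}=M^{1/4}m^{-1/2}\sum_{m<k\le k_*}k^{1/4-\bar\alpha}.$$
By (14) this is at most $C\varepsilon$ if $\bar\alpha\ne1/4$, and at most $C\varepsilon\log n$ otherwise. This proves (11).

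*The preliminary fit.* Let $S(\tau)=E[\{Y-\mu_\tau(X)\}(1,X^t)^t]$. Estimate it by (7), with $(1,X^t)^t$ in place of $\varphi$, with no filters, and with $k_*$ and $K(k)$ as in (6). The dimension is now fixed, so (15) is at most $Ck_*^{1/2}/m$. The preceding bounds give $E|\widehat S(\tau)-S(\tau)|^2\le C\varepsilon^2$.

The estimator is linear in $\Psi$. The same bound thus holds for each derivative in $\tau$, uniformly on a ball containing $\mathcal T$. Sobolev's inequality gives $E\sup_\tau|\widehat S-S|^2\le C\varepsilon^2$. Let $\widehat\tau$ minimize $|\widehat S|$ over $\mathcal T$. If $\mu=\mu_{\tau^*}$, then $S(\tau^*)=0$, and $h'>0$ and $f_X\ge1/L$ imply
$$(\tau^*-\tau)^tS(\tau)\ge c|\tau-\tau^*|^2.$$
Hence $\|\mu_{\widehat\tau}-\mu\|=O_p(\varepsilon)$ uniformly under the null hypothesis.

*The test.* Take $\mu_0=\mu_{\widehat\tau}$, and condition on $\widehat\tau$ and on the filters. By (10) and (11),
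$$E\big|\widehat\theta^{\,t}\widehat\theta'-|\theta|^2\big|\le C(\varepsilon|\theta|+\varepsilon^2).$$
Reject when $\widehat\theta^{\,t}\widehat\theta'>C_1^2\varepsilon^2$. Under the null hypothesis, (2) gives $|\theta|=O_p(\varepsilon)$, so the size is at most $\zeta/2$ for large $C_1$. If the distance from $\mu$ to $\mathcal M$ is a large enough multiple of $\varepsilon$, then (2) gives $|\theta|\ge2C_1\varepsilon$ whatever the value of $\widehat\tau$. By Markov's inequality, the type II error is at most $C/C_1+o(1)$. When $\alpha=q/4$, replace $\varepsilon$ by $\varepsilon\log n$ in this paragraph. □

PROOF OF PART (a). It suffices to consider a Poisson sample of mean size $2n$, which contains $n$ observations with probability tending to one. We construct null and alternative mixtures whose chi-square divergence is arbitrarily small. The construction combines Ingster's random signs in $x$ with nuisance perturbations of the kind used by Robins et al. (2009). A single nuisance sign pattern is shared by all values of $x$.

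Let $\psi$ and $\phi$ be nonzero smooth functions, bounded by one and compactly supported inside $[0,1]^d$ and $[0,1]^q$, respectively. Choose each orthogonal to all affine functions. Tile $[0,1]^d$ by $M\le C\varepsilon^{-A}$ congruent cubes. Tile the half $\{y\ge1/2\}$ of $[0,1]^q$ by $k$ congruent cubes, with $\varepsilon^{-B}\le k\le C\varepsilon^{-B}$. Let $\psi_j$ and $\phi_l$ be the copies of $\psi$ and $\phi$ on these cubes, with unchanged heights. For independent uniform signs $\omega_j$ and $\lambda_l$, put
$$\Omega=\sum_j\omega_j\psi_j,\qquad\Lambda=\sum_l\lambda_l\phi_l,\qquad a=c_0k^{-\bar\alpha},\qquad\rho=c_0k^{-\bar\beta},$$
$$f(x|z)=1+\rho\Omega(x)\Lambda(z),\qquad f_Z=1+a\Lambda/2,\qquad\pi=1/(2+a\Lambda). \tag{16}$$
Then $g\equiv1/2$. The complete and incomplete cases have intensities $n(1+\rho\Omega\Lambda)$ and $n(1+a\Lambda)$. Integration gives
$$f_X=1+\frac{a\rho}2\Omega\int\Lambda^2,\qquad\mu=\frac12+\frac{a\rho\,\Omega\int(y-1/2)\Lambda^2}{2+a\rho\,\Omega\int\Lambda^2}.$$
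Both integrals are of order one, and $a\rho\asymp c_0^2\varepsilon$. Thus (16) belongs to $\mathcal P$ for small $c_0$. Replacing either $a$ or $\rho$ by zero gives a member of $\mathcal P$ with $\mu\equiv1/2$.

To verify the separation, suppose that $\mu=1/2+t\Omega+O(\varepsilon^2)$ with $t\asymp\varepsilon$. Any $\mu_\tau$ within $t\|\Omega\|$ of $\mu$ has a linear predictor within $O(\varepsilon)$ of $h^{-1}(1/2)$. It is therefore affine up to $O(\varepsilon^2)$. Since $\Omega$ is orthogonal to affine functions, the distance from $\mu$ to $\mathcal M$ is at least $t\|\Omega\|/2$ for large $n$.

Let $\mathcal L$ be the likelihood ratio of the alternative mixture to the null mixture, and let $E_0$ denote expectation under the latter. Put $U=M^{-1/2}\sum_j\omega_j\omega_j'$, where $\omega'$ is an independent copy of $\omega$. Then $\int\Omega\Omega'=\|\psi\|^2M^{-1/2}U$.

*Case* 1: $\kappa=\kappa_0$. Take $M\asymp\varepsilon^{-A}$. In place of (16), use $f_Z=1$, $\pi=1/2$ and $f(x|z)=1+c_0\varepsilon\Omega(x)(y-1/2)$, so that $\mu=1/2+c_0\varepsilon\Omega/12$. Against the null $f(x|z)=1$,
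$$E_0\mathcal L^2=E\exp\Big(\frac{nc_0^2\varepsilon^2}{12}\int\Omega\Omega'\Big)\le E\exp(Cc_0^2|U|).$$

*Case* 2: $\kappa=\min(\kappa_2,\kappa_3)>\kappa_0$. Here $2B>\kappa_2\ge\kappa$, so $k\ge n$. Take $M\asymp\varepsilon^{-A}$. Use (16) as the alternative, and (16) with $\rho=0$ as the null. Given $\omega$, the data in the $k$ cubes are independent. Apply Lemma 4 in each cube, with $u=a\phi_l$, $v=\rho\Omega\phi_l$ and $v'=\rho\Omega'\phi_l$. This gives
$$E_0\mathcal L^2\le E\exp\Big(C\frac{n^2\rho^4}{kM}U^2+C\frac{n^2a^2\rho^2}{kM^{1/2}}|U|\Big).$$
The two fractions are of orders $c_0^4n^2\varepsilon^{\kappa_3}$ and $c_0^4n^2\varepsilon^{\kappa_2}$. Both are at most $Cc_0^4$.

*Case* 3: $\kappa=\kappa_1>\max\{\kappa_0,\min(\kappa_2,\kappa_3)\}$. Now $B>2$, so again $k\ge n$. Since $\kappa_3<\kappa_1<\kappa_2$, (9) gives $\beta<\alpha$, and so $a\le\rho$. Take $M=1$ and fix $\omega_1=1$. Use (16) as the alternative, and (16) with $a=0$ as the null. Lemma 4, with $u=\rho\Omega\phi_l$ and $v=v'=a\phi_l$, gives
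$$E_0\mathcal L^2\le\exp\{Cn^2(a^4+a^2\rho^2)/k\}\le\exp(Cc_0^4n^2\varepsilon^{\kappa_1})=\exp(Cc_0^4).$$

The variable $U$ is sub-Gaussian uniformly in $M$. In every case, therefore, $E_0\mathcal L^2\to1$ as $c_0\to0$, uniformly in $n$. The two error probabilities of any test sum to at least $1-(E_0\mathcal L^2-1)^{1/2}$, and the result follows. □

PROOF OF LEMMA 1. Say that a random signed measure $W$ has *level* $\ell$ if its mean has a density bounded by $C$ and $\mathrm{var}\int u\,dW\le\ell\|u\|^2$ for all bounded $u$. A random function is identified with the measure having it as density.

Suppose that $W$ has level $\ell$, and that an independent random function $Q$ has level $\ell'$ with $\sup_zEQ(z)^2\le v$. Conditioning on $Q$ shows that
$$Q\,dW\ \text{ has level }\ C(v\ell+\ell'), \tag{17}$$
and that its mean density is the product of the two mean densities.

The empirical measures of all cases and of the complete cases in a subsample, normalized by $m$, are unbiased for $f_Z$ and $g$ and have level $C/m$. Applying $\Pi_k$, $I-\Pi_k$ or $\Pi_k-\Pi_{k'}$ preserves this level. Their images under $\Pi_k$ have pointwise second moment at most $C(1+k/m)$.

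Let $k_0\asymp m/\log^3m$, $f^\circ=\Pi_{k_0}f_Z$ and $g^\circ=\Pi_{k_0}g$. Then $g^\circ\ge c$ for large $m$. For $l=1,\dots,4$, estimate $(g^\circ)^{-l}$ by
$$Q_l(z)=\int_0^{\log^2m}\frac{t^{l-1}}{(l-1)!}\prod_{i:\,\delta_i=1}\Big\{1-\frac tm\Pi_{k_0}(z,Z_i)\Big\}\,dt .$$
By the Poisson generating functional, the product has mean $e^{-tg^\circ(z)}$. The covariance of its values at $t$ and $t'$ is
$$e^{-(t+t')g^\circ(z)}(e^{tt'v_z}-1),\qquad v_z=m^{-1}\int\Pi_{k_0}(z,\cdot)^2g\le Ck_0/m .$$
Since $v_z\log^2m\to0$, we get
$$EQ_l=(g^\circ)^{-l}+O(e^{-c\log^2m}),\qquad\mathrm{var}\,Q_l(z)\le Ck_0/m.$$
The restrictions of $Q_l$ to the $k_0$ cubes are independent. The Cauchy–Schwarz inequality within each cube then shows that $Q_l$ has level $C/m$. Its pointwise second moment is bounded.

Now expand $w=f_Z/g$ to third order, as is done for integral functionals by Birgé and Massart (1995) and Kerkyacharian and Picard (1996). With $\dot f=f_Z-f^\circ$ and $\dot g=g-g^\circ$,
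$$w=f^\circ\sum_{l=0}^3\frac{(-\dot g)^l}{(g^\circ)^{l+1}}+\dot f\sum_{l=0}^2\frac{(-\dot g)^l}{(g^\circ)^{l+1}}+O(k_0^{-\bar\alpha-3\bar\gamma}).$$
The remainder is $O(K^{-\bar\alpha-\bar\gamma})$, because $K\le k_0^2$ and $\gamma\ge\alpha$. Each term contains a product $u_1\cdots u_j$ of $j\le3$ factors from $\{\dot f,\dot g\}$, at most one of which is $\dot f$.

For $j=2,3$, let $K_2\asymp K$, $K_3\asymp(mK)^{1/2}$ and $u_i^*=\Pi_{K_j}u_i$. Replace the product by
$$\prod_iu_i^*+\sum_i(u_i-u_i^*)\prod_{i'\ne i}u_{i'}^* .$$
For $j=2$ the error is $O(K^{-\bar\alpha-\bar\gamma})$. For $j=3$ it is at most
$$CK_3^{-\bar\alpha-\bar\gamma}k_0^{-\bar\gamma}\le C(mKk_0)^{-(\bar\alpha+\bar\gamma)/2}\le CK^{-\bar\alpha-\bar\gamma}.$$

Estimate the factors of each resulting term from separate subsamples, using $Q_l$ and the projected empirical measures. Let $\widehat W_K$ be the sum of these estimates. Its bias is as claimed.

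In each term at most one estimated factor fails to be a function. Start from that factor, or from any one of the $j$ factors if there is none, and apply (17) repeatedly. Terms with $j\le1$ have level $C/m$. Terms with $j=2,3$ have level $C(K_j/m)^{j-1}/m\le CK/m^2$. □

PROOF OF LEMMA 2. Decompose
$$\widehat\theta_k-\theta_k=\int P_k(\bar w-w)+\int P_k\,(d\widehat W_K-\bar w\,dz)+\int(\widehat P_k-P_k)\,d\widehat W_K .$$
By (5) and Lemma 1, the first term has norm at most $C\rho_kK^{-\bar\alpha-\bar\gamma}$. The second has mean squared norm at most $C\rho_k^2K/m^2$.

Call the third term $\xi$. For a unit vector $v$, conditioning on $\widehat P_k$ and using (8) gives
$$E(v^t\xi)^2\le\frac Cm\|\Delta_k\bar w\|^2+\frac{CK}{m^2}E\|v^t(\widehat P_k-P_k)\|^2\le\frac Cm\|\Delta_k\bar w\|^2+C\sigma_k^2. \tag{18}$$
Since $k\le K^2$, we have $\|\Delta_k\bar w\|\le Ca_k$. The second moment matrix of $H\xi$ thus has rank at most $r$ and eigenvalues at most $C(a_k^2/m+\sigma_k^2)$. The triangle inequality for $\mathcal N$ completes the proof. □

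PROOF OF LEMMA 3. Write $\nu=\nu_k$. The projection $\Delta_k$ acts separately on the cubes $J$, so
$$G:=E\widetilde G=\sum_J\exp\Big(-2m_1\int_Jg\Big)\int_JP_kP_k^t .$$
Since $m_1\le k$, the exponential factors lie in $[c,1]$. By (5), $G$ is therefore a feasible choice for $\bar G$. With $a=Ca_k$, it also follows that
$$|v^t\theta_k|\le\|\Delta_kw\|\,\|v^tP_k\|\le a(v^tGv)^{1/2}\qquad\text{for all }v. \tag{19}$$

Fix $v,v'\in V$. The contributions of different cubes to $v^t\widetilde Gv'$ are independent. By (8), each is bounded by $Ck/(m_1^2\nu)=C\nu/M$, and their second moments sum to at most $Ck/m_1^2=C\nu^2/M$. Bernstein's inequality gives
$$\mathrm{pr}\{|v^t(\widetilde G-G)v'|>t\nu\}\le2e^{-ctM},\qquad t\ge1 .$$
The symmetric convex body $V$ has a $1/4$-net, in its own norm, with at most $9^M$ points. The supremum of the absolute value of a bilinear form over $V\times V$ is at most twice its maximum over pairs from this net. Take $t$ to be a large constant and use the definition of $\bar G$. Then, with probability at least $1-e^{-M}$,
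$$\sup_{v\in V}|v^t(G-\bar G)v|\le C\nu. \tag{20}$$

Let $\theta^*$ be the point of the ellipsoid $\{\bar G^{1/2}u:|u|\le a\}$ nearest to $\theta_k$, and put $e=\theta_k-\theta^*$. The bounds on the diagonals of $G$ and $\bar G$ give $\max_j|e_j|\le C_2aM^{-1/2}$. Hence either $|e|\le C_2a\nu^{1/2}$, or the unit vector $v=e/|e|$ belongs to $V$.

In the second case, $v$ is an outer normal to the ellipsoid at $\theta^*$, so $v^t\theta^*=a(v^t\bar Gv)^{1/2}$. By (19) and (20),
$$|e|=v^t\theta_k-v^t\theta^*\le a\{(v^tGv)^{1/2}-(v^t\bar Gv)^{1/2}\}\le Ca\nu^{1/2}.$$
In both cases, $|(I-H_k)\theta_k|\le Ca\nu^{1/2}+at_k^{1/2}$. Also $\mathrm{rank}\,H_k\le\mathrm{tr}(\bar G)/t_k\le C_0\rho_k^2/t_k$. Substituting the value of $t_k$ proves the lemma. □

PROOF OF LEMMA 4. Take expectations under independent Poisson processes with intensities $F_1$ and $F_2$. Write the product of $1+\lambda u$ over the points of the first process as $C_u+\lambda S_u$. Define $C_v$ and $S_v$ in the same way from the second. The densities of $Q_{u,v}$ and $Q_{u,0}$ are $C_uC_v+S_uS_v$ and $C_u$.

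The Poisson generating functional gives $EC_u=1$, $ES_u=0$, $EC_vC_{v'}=\cosh y$ and $ES_vS_{v'}=\sinh y$. The integral in the lemma thus equals
$$\cosh y+E(S_u^2/C_u)\sinh y\le\exp\{y^2/2+|y|E(S_u^2/C_u)\}.$$
If the first process has $N$ points, then $C_u\ge2^{-N}$. Weighting by $2^N$ doubles the intensity, up to a normalizing factor of at most $\exp(1)$. Hence
$$E(S_u^2/C_u)\le\exp(1)\sinh\Big(2\int u^2dF_1\Big)\le C\int u^2dF_1.\qquad\square$$

**B. Proof of Theorem 2.** Now $\varepsilon\asymp M^{1/4}n^{-1/2}$. For small $\eta>0$, take
$$m=K=n/\log n,\qquad m_1=n/\log^3n,\qquad k_*\asymp n^\eta\varepsilon^{-B}.$$
Filter exactly those resolutions with $k>m_1$. Reserve $O(n/\log n)$ observations for the subsamples, and call the remaining $N$ observations the main sample.

Under the first strict alternative in (1), $k_*\le n^{1-\eta}$, so nothing is filtered. If that alternative fails, then $B>2$, $\bar\alpha>1/4$ and $k_*\le n^{2-\eta}\varepsilon^2$. In either case $\bar\alpha+\bar\gamma\ge\max(2\bar\alpha,1/B)>2/\kappa_0$.

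From separate subsamples form $\widetilde w=\Pi_{k_1}\widehat W_m$, where $k_1\asymp n^\eta$. By Lemma 1, $\|\widetilde w-w\|\le n^{-c}$ with probability tending to one. Condition on such a $\widetilde w$, and on filters satisfying the bound of Lemma 3. Compute (7) with $\widehat W_m-\widetilde w\,dz$ in place of $\widehat W_m$, and call the result $\widehat\vartheta$. We claim that
$$E_1=\widehat\vartheta-\int p(w-\widetilde w)\qquad\text{satisfies}\qquad\mathcal N(E_1)=o(\varepsilon). \tag{21}$$

Resolutions above $k_1$ are unaffected by the subtraction. In (18), $\|\Delta_k\bar w\|$ is replaced by $\|\Delta_k(\bar w-\widetilde w)\|$, which is $O(n^{-c})$ for every $k$. The omitted resolutions, the unfiltered resolutions and the remainder terms of Lemma 2 therefore contribute at most
$$Ck_*^{-1/B}+CM^{1/4}m_1^{1/2}/m+C(\log n)\big(m^{-\bar\alpha-\bar\gamma}+m^{-1/2}+n^{-c}M^{1/4}m^{-1/2}\big)=o(\varepsilon).$$
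The filtered resolutions, if there are any, contribute at most
$$CM^{1/4}m_1^{-1/2}m_1^{1/4-\bar\alpha}+C(k_*^{1-1/B}/m^2)^{1/3}=o(\varepsilon).$$
This proves (21).

Let $\widehat\vartheta'$ be a second copy, using the same $\widetilde w$ and fresh subsamples, and let $E_2$ be its error. Define on the main sample
$$\widehat T=\frac1{N(N-1)}\sum_{i\ne j}\{\delta_i\widetilde w(Z_i)\chi_i+\widehat\vartheta\}^t\{\delta_j\widetilde w(Z_j)\chi_j+\widehat\vartheta'\}.$$
The two factors equal $\xi_i+r_i+E_1$ and $\xi_j+r_j+E_2$, where $r_i$ is $\delta_i(\widetilde w-w)(Z_i)\chi_i$ minus its mean. By (8), the covariance matrices of $\xi_i$ and $r_i$ have eigenvalues at most $C$ and $Cn^{-2c}$. Expanding the product gives three kinds of terms.

First, the average of $(2\xi_i+r_i)^tr_j$ has mean zero and variance at most $Cn^{-2c}(|\theta|^2/n+M/n^2)$.

Second, the terms involving $E_1$ or $E_2$ are $(\bar\xi+\bar r)^t(E_1+E_2)+E_1^tE_2$, where bars denote sample means. Since $\mathcal N(\bar\xi+\bar r)\le|\theta|+C\varepsilon$, (10) and (21) show that they are $o_p(\varepsilon^2+\varepsilon|\theta|)$.

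What remains is the statistic (3) computed on the main sample. Its conditional expectation given the unordered full sample is $T_\pi$. Their mean squared difference is therefore the difference of their variances. Since $N/n\to1$, the variance formula for $U$-statistics shows that this is $o(|\theta|^2/n+M/n^2)$. The upper bound in (2) completes the proof. □

**C. Proof of Theorem 3.** The proof of (11) did not use (A1). Apply it in each arm with $\Psi\equiv1$, treating the subjects in that arm as the complete cases. The difference of the two estimators satisfies (11) with $\theta=\int\varphi D$. We have $\theta=0$ under the null hypothesis, and $|\theta|\ge\|D\|-CM^{-1/A}$ in general. The test of Appendix A gives the upper bound, and no preliminary fit is needed.

For the lower bound take $f_0\equiv1$, so that the untreated outcomes carry no information. In Cases 2 and 3, use (16) with $f_1=f$. Then $(1-\pi)f_Z=(1+a\Lambda)/2$ satisfies (B2), and $D=(a\rho/2)\Omega\int\Lambda^2$. This has norm of order $c_0^2\varepsilon$, and it vanishes when $a=0$ or $\rho=0$. In Case 1, use $f_1(x|z)=1+c_0\varepsilon\Omega(x)$. The bounds on $E_0\mathcal L^2$ are unchanged apart from constants. □
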